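# The Exact Price of Tuning the Temperature of the Gibbs Classifier on Empirical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the localised PAC-Bayes framework the Boltzmann prior and posterior share an inverse temperature $\gamma$, which can be selected on the $n$ training samples at almost no cost in the bound. In this paper we determine its cost in the true risk. We prove that the minimax regret with respect to the best $\gamma\in[0,\Gamma]$ is $(1+o(1))\tanh(\Gamma/4n)$ when $n\to\infty$ and $\Gamma/\sqrt n\to\infty$, and that it has order $\min\{\Gamma^3/n^2,\Gamma/n,1\}$ for all $n$ and $\Gamma$. Both values are attained by always choosing $\gamma=\Gamma$. In the worst case, therefore, no tuning method improves on not tuning. Moreover we exhibit a single problem on which, at nearly every sample size between $N$ and $2N$, some $\gamma=O(n\ln n)$ has risk close to zero, while any given tuning rule performs like a coin toss.

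## 1 Introduction

A learning algorithm that weights many classifiers must decide how strongly to favour those that fit the data. In the PAC-Bayes framework [1, 2] the standard weights are proportional to $e^{-\gamma\widehat L(f)}$, where $\widehat L$ is the empirical risk, and the Gibbs Classifier (GC) predicts with a classifier drawn from them. A small inverse temperature $\gamma$ underfits and a large one may overfit. Catoni [2] and Lever et al. [3] analysed this posterior through a prior of the same form, built on the true risk. Oneto, Ridella and Anguita [4] showed that the resulting bounds keep their rate when $\gamma$ is chosen on the training set.

These results guarantee a good value of a bound, whereas the purpose of tuning is a good value of the risk. The same difference affects other approaches. The guarantees for Catoni's adaptive procedures [2], for the minimisation of parametrised bounds [5] and for the Safe Bayesian [6] are stated in terms of upper bounds on the risk. The general guarantees for cross-validation refer to the best choice for a smaller training set [7]. To our knowledge it was not known how closely any method can approach the temperature that is really best for the sample size at hand.

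In this paper we answer this question in the minimax sense, after recalling the known results in Section 2. In Section 3 we show that the largest admissible value $\Gamma$ loses at most
$$\min\{\Gamma^3/n^2,\ \tanh(\Gamma/4n)\}$$
against the best $\gamma\le\Gamma$. Section 4 contains the main result: for $\Gamma\gg\sqrt n$ the term $\tanh(\Gamma/4n)$ cannot be reduced by any constant factor, even by a learner that may output an arbitrary posterior. For smaller $\Gamma$ the cubic term has the optimal order. In Section 5 we show that, once $\Gamma$ reaches the order $n\ln n$, the failure is no longer confined to isolated sample sizes.

## 2 State-of-the-art Results

Let $\mathcal D_n=(Z_1,\dots,Z_n)$, with $Z_i=(X_i,Y_i)$, be drawn i.i.d. from an unknown distribution $\mu$ on $\mathcal X\times\{-1,1\}$. A *problem* consists of $\mathcal X$, a class $\mathcal F$ of functions $f:\mathcal X\to[-1,1]$, a reference probability measure $\pi$ on $\mathcal F$, and a measurable loss $\ell(f,Z)\in[0,1]$. Our examples use the Hard Loss $\mathbb 1\{f(X)\ne Y\}$ for binary $f$, and the Soft Loss $(1-Yf(X))/2$.

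We write $L(f)=\mathbb E\,\ell(f,Z)$ and $\widehat L(f)=\frac1n\sum_i\ell(f,Z_i)$. For a distribution $\rho$ on $\mathcal F$, the risks $L(G_\rho)$ and $\widehat L(G_\rho)$ of the GC are their averages under $\rho$. The Boltzmann prior and posterior are
$$P_\gamma(df)\propto e^{-\gamma L(f)}\pi(df),\qquad Q_\gamma(df)\propto e^{-\gamma\widehat L(f)}\pi(df).$$
We set $R_n(\gamma)=\mathbb E\,L(G_{Q_\gamma})$ and $\widehat R_n(\gamma)=\mathbb E\,\widehat L(G_{Q_\gamma})$. Finally, $\mathtt{KL}$ is the Kullback-Leibler divergence, $\mathtt{kl}$ is its Bernoulli version, and $\sigma(x)=1/(1+e^{-x})$.

**Theorem 1** ([3, 4]). *Given $m$ values of $\gamma$, with probability at least $1-3m\delta$ all of them satisfy*
$$\mathtt{kl}[\widehat L(G_{Q_\gamma})\|L(G_{Q_\gamma})]\le\frac1n\left[\frac{\gamma^2}{n}+\gamma\sqrt{\frac{2\ln(\xi_n/\delta)}{n}}+\ln\frac{\xi_n}{\delta}\right],$$
*where $\xi_n\in[\sqrt n,2\sqrt n]$ depends only on $n$.*

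In [4] this bound is sharpened and then minimised over a logarithmic grid of polynomial size. Later work proved that $R_n(\gamma)-\widehat R_n(\gamma)\le\gamma/2n$ [8], gave high-probability bounds of order $\gamma/n+1/\sqrt n$ [9], identified the expected gap with a symmetrised divergence [10], and obtained data-dependent bounds for $\gamma>n$ [11].

Negative results are known for particular Bayesian and PAC-Bayes rules [12, 13] and for penalty-based model selection [14]. Gastpar et al. [15] proved that the risk of certain interpolating algorithms cannot be estimated from their training set, using parities and nearly orthogonal functions. None of these works determines the cost of choosing $\gamma$, which we define as follows.

A *learner* maps $\mathcal D_n$, possibly at random, to a distribution $\rho$ on $\mathcal F$. A *tuning rule* on $[0,\Gamma]$ is a learner of the form $\rho=Q_{\widehat\gamma}$ with a data-dependent $\widehat\gamma\in[0,\Gamma]$. Both may use full knowledge of the problem, of $n$ and of $\Gamma$, and unlimited computation. Bound minimisation and cross-validation followed by retraining are tuning rules. The *price of tuning* is the minimax regret
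$$\mathcal P_n(\Gamma)=\sup_{\text{problems}}\ \inf_{\text{tuning rules}}\ \sup_\mu\Big[\mathbb E\,L(G_{Q_{\widehat\gamma}})-\inf_{\gamma\in[0,\Gamma]}R_n(\gamma)\Big].$$

## 3 Bounding the Cost of Not Tuning

The risk of the prior $P_\gamma$ is nonincreasing in $\gamma$, since its derivative is $-\mathrm{Var}_{P_\gamma}(L)$. In this section we bound how far the posterior can depart from this behaviour (Theorem 2). We first apply the identity of [10] to a single sample.

**Lemma 1.** *For every problem, $\mu$ and $\gamma\ge0$, we have $0\le R_n(\gamma)-\widehat R_n(\gamma)\le\tanh(\gamma/4n)$.*

*Proof.* The case $\gamma=0$ is immediate. Let $\beta=\gamma/n>0$ and condition on $Z_2,\dots,Z_n$. Let $\mathsf J$ be the joint law of $Z_1$ and $f\sim Q_\gamma$, and let $\mathsf M$ be the product of its marginals. Then
$$\ln\frac{d\mathsf J}{d\mathsf M}(z,f)=-\beta\ell(f,z)+\phi_1(z)+\phi_2(f)$$
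for bounded functions $\phi_1,\phi_2$, each of which has the same mean under $\mathsf J$ and under $\mathsf M$. With $r=\mathbb E_{\mathsf M}\ell$ and $\widehat r=\mathbb E_{\mathsf J}\ell$, it follows that
$$\mathtt{KL}[\mathsf J\|\mathsf M]+\mathtt{KL}[\mathsf M\|\mathsf J]=\beta(r-\widehat r).$$
In particular $r\ge\widehat r$. Tossing a coin of bias $\ell(f,z)$ can only decrease the divergences, so if $r>\widehat r$,
$$\beta(r-\widehat r)\ge\mathtt{kl}[\widehat r\|r]+\mathtt{kl}[r\|\widehat r]=(r-\widehat r)\,[\sigma^{-1}(r)-\sigma^{-1}(\widehat r)].$$
Hence $r-\widehat r\le\max_x[\sigma(x+\beta)-\sigma(x)]=\tanh(\beta/4)$. Finally $\mathbb E\,r=R_n(\gamma)$ and, by symmetry, $\mathbb E\,\widehat r=\widehat R_n(\gamma)$. □

**Theorem 2.** *For every problem, every $\mu$ and all $0\le\gamma\le\Gamma$,*
$$R_n(\Gamma)-R_n(\gamma)\le\min\{\Gamma^3/n^2,\ \tanh(\Gamma/4n)\}.$$

*Proof.* The empirical risk of $Q_\gamma$ is nonincreasing in $\gamma$, so Lemma 1 gives
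$$R_n(\Gamma)\le\widehat R_n(\gamma)+\tanh(\Gamma/4n)\le R_n(\gamma)+\tanh(\Gamma/4n).$$
If $\Gamma\ge n\ln2$ this is the smaller of the two bounds. It therefore suffices to prove that $R_n'(\gamma)\le\beta^2$ whenever $\beta=\gamma/n\le\ln2$.

Let $Z'\sim\mu$ be independent of $\mathcal D_n$, and put $h=\ell(\cdot,Z')-\ell(\cdot,Z_1)$ and $v^2=\mathrm{Var}_{Q_\gamma}(L)$. By symmetry among the samples,
$$R_n'(\gamma)=-\mathbb E\,\mathrm{Cov}_{Q_\gamma}(L,\widehat L)=-\mathbb E\,v^2+\mathbb E\,\mathrm{Cov}_{Q_\gamma}(L,h).$$
Let $\langle\cdot\rangle_t$ denote expectation under $Q^t\propto e^{-t\beta h}Q_\gamma$. Exchanging $Z_1$ and $Z'$ exchanges $Q^0$ and $Q^1$ and changes the sign of $h$. Consequently
$$\mathbb E\,\mathrm{Cov}_{Q^0}(L,h)=\tfrac12\mathbb E\big[\mathrm{Cov}_{Q^0}(L,h)-\mathrm{Cov}_{Q^1}(L,h)\big]=\frac\beta2\int_0^1\mathbb E\big\langle(L-\langle L\rangle_t)(h-\langle h\rangle_t)^2\big\rangle_t\,dt.$$
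Since $|h|\le1$, its fourth central moment is at most $4$. Since $dQ^t/dQ^0\le e^{2\beta}$, we have $\mathrm{Var}_{Q^t}(L)\le e^{2\beta}v^2$. By the Cauchy-Schwarz inequality,
$$R_n'(\gamma)\le\mathbb E[-v^2+\beta e^\beta v]\le\beta^2e^{2\beta}/4\le\beta^2.\qquad\square$$

## 4 Tuning the Temperature at a Given Sample Size

Theorem 2 concerns a rule that ignores the data, and one would expect the data to help. We now prove that in the worst case they do not.

**Theorem 3.** *For every $\epsilon_0\in(0,1)$ there is a constant $A$ with the following property. If $n\ge A$ and $\Gamma\ge A\sqrt n$, there is a problem, with finitely many decision stumps and the Hard Loss, on which every learner $\rho$ satisfies, for some $\mu$,*
$$\mathbb E\,L(G_\rho)-\inf_{\gamma\in\mathcal G}R_n(\gamma)\ \ge\ (1-\epsilon_0)\tanh(\Gamma/4n).$$
*Here $\mathcal G$ can be $[0,\Gamma]$, or any subset of it that meets every interval $[x,(1+1/A)x]\subseteq[\sqrt n,\Gamma]$, such as a fine logarithmic grid.*

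The construction uses $m$ groups of classifiers with independent errors, each group being a random energy model in the sense of Derrida [16]. The reference measure makes each group dominate the posterior at its own temperature. One group hides some good classifiers. They are numerous enough to dominate that group, but too few to reveal which group contains them. We prove the last fact by the truncated second moment method used for sparse mixtures [17].

*Proof.* **Step 1: parameters.** Let $\epsilon=\epsilon_0/11$ and define $B$ by $\tanh(B/4)=1-\epsilon$. Set
$$\beta=\min\{\Gamma/n,B\},\qquad a=(1-4\epsilon)\beta,\qquad p=\sigma(-a/2),\qquad p'=\sigma(a/2),$$
so that $p'-p=\tanh(a/4)$. Set also $K=4(B+1/\epsilon)$ and $c=\epsilon\sigma'(B)$.

The constants $w,C,u,V,m,w'$ introduced below are chosen in this order and depend only on $\epsilon$. The constant $A$ is chosen last. Since $n\beta^2\ge\min\{A^2,AB^2\}$, we may assume that $n\beta^2$ exceeds any quantity that depends only on $\epsilon$.

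Let $b$ and $b'$ be the probability mass functions of $\mathrm{Bin}(n,p)$ and $\mathrm{Bin}(n,p')$. Their ratio is
$$\lambda(k)=b'(k)/b(k)=e^{a(k-n/2)}.$$
The interval $I=[n\sigma((\frac12-\epsilon)\beta),\ n\sigma(\beta/2)]$ has length at least $cn\beta$ and lies to the right of $n/2+cn\beta$. For $k\in I$,
$$\theta(k):=\ln\frac{k}{n-k}+\frac a2\ \in\ [(1-3\epsilon)\beta,\ (1-2\epsilon)\beta].$$
Let $k_0$ be the first integer of $I$, let $D=\lfloor cn\beta/2m\rfloor$, and define the thresholds $k_g=k_0+gD$ for $g=1,\dots,m$. For $n\beta^2$ large, every interval $[k_g,k_g+1/\beta]$ is contained in $I$.

**Step 2: binomial estimates.** The ratio $b(k+1)/b(k)=e^{-a/2}(n-k)/(k+1)$ decreases in $k$ and lies between $e^{-\theta(k+1)}$ and $e^{-\theta(k)}$. Therefore, for integer $x$,
$$b(k_g+x)\le b(k_g)e^{-\theta(k_g)x}\ \text{ for all }x,\qquad b(k_g+x)\ge b(k_g)/e\ \text{ for }0\le x\le1/\beta.$$
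The second inequality gives $\sum_{k\ge k_g}b(k)\ge b(k_g)/(e\beta)$, and in particular $b(k_g)\le e\beta$. Let $M_g=\lceil\beta/b(k_g)\rceil$. Then $\beta\le M_gb(k_g)\le4\beta$ and
$$M_g\sum_{k\ge k_g}b(k)\ge1/e.\tag{1}$$
Since $4\beta\sum_{x\ge0}e^{-\epsilon\beta x}\le K$, summing geometric series gives, for every $y\ge0$,
$$M_g\sum_{x\ge y/\beta}b(k_g+x)e^{tx}\le Ke^{-\epsilon y}\qquad\text{if }0\le t\le a,\tag{2}$$
$$M_g\sum_{x<y/\beta}b(k_g+x)e^{tx}\le Ke^{2y}\qquad\text{if }(1-\epsilon)\beta\le t\le2\beta.\tag{3}$$

**Step 3: the problem.** The input has $\sum_gM_g$ coordinates in $\{-1,1\}$, and $\mathcal F$ is the set of coordinate functions. We split $\mathcal F$ into groups $\mathcal F_g$ of size $M_g$. With $\Delta=\epsilon\beta/m$, let
$$\pi(f)\propto\exp\{-(1-\epsilon)\beta gD-\Delta Dg^2/2\},\qquad f\in\mathcal F_g.$$
We choose $\mu$ at random. Draw $J$ uniformly from $\{1,\dots,m\}$. Declare each $f\in\mathcal F_J$ *good*, independently, with probability $\alpha_J=C/\lambda(k_J)$, and declare all the other classifiers *bad*. Here $\alpha_J\le Ce^{-cn\beta^2/2}\le1$.

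Under $\mu$ the label is uniform. Given the label, the coordinates are independent, and each agrees with it with probability $p'$ if it is good and $p$ if it is bad. Hence, for every $\rho$,
$$L(G_\rho)=1-p-(p'-p)\,\rho(\text{good}).\tag{4}$$
We denote by $S_f$ the number of samples that $f$ classifies correctly. In the rest of the proof, probabilities and expectations include the choice of $\mu$.

**Step 4: the best temperature finds the good classifiers.** Let $\beta_j=(1-\epsilon)\beta+j\Delta$. If $A\ge4m/\epsilon$ and $n\beta^2\ge4$, there is $s_j\in[\beta_j-\Delta/4,\beta_j]$ with $ns_j\in\mathcal G$. Condition on $J=j$. Up to a common factor, the weight of $f\in\mathcal F_g$ under $Q_{ns_j}$ is
$$e^{s_j(S_f-k_g)}\cdot\exp\{(s_j-\beta_j)(g-j)D-\Delta D(g-j)^2/2\}.$$
The second factor equals $1$ for $g=j$ and is at most $e^{-\Delta D/4}$ otherwise.

Let $W_g$ be the sum of $e^{s_j(S_f-k_g)}$ over the bad $f\in\mathcal F_g$. By Eq. (2) with $t=0$, Eq. (3) with $t=s_j$, and Markov's inequality,
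$$\mathbb P\{W_g>z\}\le Ke^{-\epsilon y}+Ke^{2y}/z\qquad\text{for all }y\ge0,\ z>0.$$
We can thus choose $w$ such that $\mathbb P\{W_j>w\}\le\epsilon$ and, once $m$ is fixed, $w'$ such that $\mathbb P\{\sum_gW_g>w'\}\le\epsilon$. For $n\beta^2$ large we have $e^{-\Delta D/4}w'\le1$. With probability at least $1-2\epsilon$ the bad classifiers then have total weight at most $w+1$.

Each good classifier with $S_f\ge k_j$ has weight at least $1$. The number of these classifiers is binomial. Since $\lambda$ is increasing, Eq. (1) shows that its mean is
$$M_j\alpha_j\sum_{k\ge k_j}b'(k)\ge C/e.$$
Take $C=4e(w+1)/\epsilon$. By Chebyshev's inequality their number is at least $(w+1)/\epsilon$ with probability at least $1-\epsilon$. Consequently
$$\mathbb E\,Q_{ns_J}(\text{good})\ge(1-3\epsilon)(1-\epsilon)\ge1-4\epsilon.\tag{5}$$

**Step 5: no learner finds them.** Let $\mathbb P_j$ be the law of the sample given $J=j$, and let $\mathbb P_0$ be its law when every classifier is bad. Then
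$$\Lambda_j:=\frac{d\mathbb P_j}{d\mathbb P_0}=\prod_{f\in\mathcal F_j}[1-\alpha_j+\alpha_j\lambda(S_f)],\qquad\alpha_j\lambda(k_j+x)=Ce^{ax}.$$
Choose $u\ge0$ with $K(1+C)e^{-\epsilon u}\le\epsilon$, and let $\mathcal E_j$ be the event that $S_f<k_j+u/\beta$ for all $f\in\mathcal F_j$. Eq. (2), with $t=0$ and with $t=a$, gives $\mathbb P_j(\mathcal E_j^c)\le\epsilon$.

Under $\mathbb P_0$ the counts $S_f$ are independent and $\mathbb E_0\lambda(S_f)=1$. Since $2a\ge(1-\epsilon)\beta$, Eq. (3) applies with $t=2a$, and
$$\mathbb E_0[\Lambda_j^2\mathbb 1_{\mathcal E_j}]\le\Big[1+C^2\sum_{x<u/\beta}b(k_j+x)e^{2ax}\Big]^{M_j}\le\exp(KC^2e^{2u})=:V.$$
By the Cauchy-Schwarz inequality, any learner satisfies $\mathbb E_j\,\rho(\mathcal F_j)\le\epsilon+\sqrt{V\,\mathbb E_0\,\rho(\mathcal F_j)}$. Moreover $\sum_j\mathbb E_0\,\rho(\mathcal F_j)=1$. The constant $V$ does not depend on $m$, so we may take $m=\lceil V/\epsilon^2\rceil$ and obtain
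$$\mathbb E\,\rho(\text{good})\le\frac1m\sum_j\mathbb E_j\,\rho(\mathcal F_j)\le\epsilon+\sqrt{V/m}\le2\epsilon.\tag{6}$$

**Step 6: conclusion.** The value $ns_J\in\mathcal G$ is fixed before the sample is drawn. By Eqs. (4), (5) and (6), and by the concavity of $\tanh$ on $[0,\infty)$, the regret averaged over $\mu$ is at least
$$(1-6\epsilon)\tanh(a/4)\ge(1-6\epsilon)(1-4\epsilon)\tanh(\beta/4)\ge(1-11\epsilon)\tanh(\Gamma/4n).$$
Some $\mu$ attains at least the average. □

For smaller $\Gamma$ two classifiers are enough.

**Theorem 4.** *There is an absolute constant $c_1>0$ such that $\mathcal P_n(\Gamma)\ge c_1\min\{\Gamma^3/n^2,1/\sqrt n\}$ for all $n\ge1$ and $\Gamma>0$.*

*Proof.* Take the Hard Loss and the constant classifiers $+1$ and $-1$, with $\pi(+1)=1/4$. If $\bar Y$ is the mean label, then $Q_\gamma(+1)=\psi(\gamma\bar Y)$, where $\psi(x)=e^x/(3+e^x)$. Direct calculation gives
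$$\frac{\psi(x)+\psi(-x)}2-\frac14=\frac{3(\cosh x-1)}{4(5+3\cosh x)}\ge\frac{\min\{x^2,1\}}{26}.$$
Let $\tau=\min\{1,\Gamma/\sqrt n\}$, $c_0=1/624$ and $\epsilon=c_0\tau/(8\sqrt n)$. Let $\mathbb E_0$, $\mathbb E_+$ and $\mathbb E_-$ correspond to labels of mean $0$, $\epsilon$ and $-\epsilon$.

For labels of mean zero, the Paley-Zygmund inequality gives $n\bar Y^2\ge1/2$ with probability at least $1/12$. Since $\psi$ is increasing, at $\gamma=\tau\sqrt n\le\Gamma$ we get
$$\mathbb E_+\psi(\gamma\bar Y)\ge\mathbb E_0\psi(\gamma\bar Y)\ge1/4+c_0\tau^2.$$
Now let $W=Q_{\widehat\gamma}(+1)$ for any tuning rule. We compare the rule with this $\gamma$ under $\mathbb E_+$ and with $\gamma=0$ under $\mathbb E_-$. The two regrets sum to at least
$$\epsilon\,[1/4+c_0\tau^2-\mathbb E_+W]+\epsilon\,[\mathbb E_-W-1/4].$$
Since $|W-1/4|\le\min\{1,\Gamma|\bar Y|\}$, we have $\mathbb E_0(W-1/4)^2\le\tau^2$. The $\chi^2$ divergence of either biased sample from the unbiased one is $(1+\epsilon^2)^n-1\le2n\epsilon^2$. Hence $|\mathbb E_\pm W-\mathbb E_0W|\le\tau\epsilon\sqrt{2n}\le c_0\tau^2/4$. One of the two regrets is therefore at least $\epsilon c_0\tau^2/4=c_0^2\tau^3/(32\sqrt n)$. □

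**Corollary 1.** *Up to absolute constants, for all $n\ge1$ and $\Gamma>0$,*
$$\mathcal P_n(\Gamma)\asymp\min\{\Gamma^3/n^2,\ \Gamma/n,\ 1\}.$$
*If $n\to\infty$ and $\Gamma/\sqrt n\to\infty$, then*
$$\mathcal P_n(\Gamma)=(1+o(1))\tanh(\Gamma/4n).$$
*In both statements the constant rule $\widehat\gamma=\Gamma$ is optimal.*

*Proof.* The upper bounds are Theorem 2, and the second statement follows from Theorem 3. For the first, use Theorem 3 with $\epsilon_0=1/2$ when $n\ge A$ and $\Gamma\ge A\sqrt n$. In the remaining cases $\min\{\Gamma/n,1\}=O(1/\sqrt n)$, and Theorem 4 applies. □

Theorem 3 also limits every possible refinement of Theorem 1.

**Corollary 2.** *In the setting of Theorem 3, let $\mathcal G$ be finite. Let $U_\gamma\in[0,1]$, $\gamma\in\mathcal G$, be statistics such that, for every $\mu$, with probability at least $1-\delta$ we have $L(G_{Q_\gamma})\le U_\gamma$ for all $\gamma\in\mathcal G$. Then, for some $\mu$,*
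$$\mathbb E\min_{\gamma\in\mathcal G}U_\gamma\ge\min_{\gamma\in\mathcal G}R_n(\gamma)+(1-\epsilon_0)\tanh(\Gamma/4n)-\delta.$$

*Proof.* The rule that minimises $U_\gamma$ has expected risk at most $\mathbb E\min_\gamma U_\gamma+\delta$. Apply Theorem 3 to this rule. □

## 5 Tuning the Temperature over a Range of Sample Sizes

The problem in Theorem 3 is built for one value of $n$, so tuning might still succeed at most sample sizes. The next theorem excludes this when somewhat larger values of $\gamma$ are allowed.

**Theorem 5.** *Let $\epsilon\in(0,1/8)$, let $N\ge N_0(\epsilon)$, and let $m\in[\sqrt N,N^2]$ be an integer. There is a problem with a finite class and the Soft Loss that has the following property. For every sequence of tuning rules $\widehat\gamma_n$ with values in $[0,\infty)$, there is a single distribution $\mu$ such that:*

1. *for every $n\in\{N,\dots,2N\}$, some $\gamma\le3072\,\epsilon^{-1}m^2\ln N$ has $R_n(\gamma)\le3\epsilon$;*
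2. *$\mathbb E\,L(G_{Q_{\widehat\gamma_n}})>1/2-\epsilon$ for all $n\in\{N,\dots,2N\}$, with fewer than $N/(\epsilon m)$ exceptions.*

For fixed $\epsilon$, the choice $m=\lceil\sqrt N\rceil$ gives $\gamma=O(n\ln n)$ and $O(\sqrt N)$ exceptions. The choice $m=\lceil N/\epsilon\rceil$ gives $\gamma=O(n^2\ln n)$ and no exceptions.

The proof hides the right temperature for each $n$ by Shamir's secret sharing [18]. A polynomial of degree $n$ is determined by $n$ values and its leading coefficient, while the $n$ values carry no information about that coefficient.

*Proof.* **Step 1: the problem.** Let $q\in[N^5,2N^5]$ be prime, so that $\ln q\le6\ln N$. For each $t\in\{N,\dots,2N\}$, independently, draw a polynomial $H_t$ over $\mathbb F_q$ of degree $t$, with leading coefficient $j_t$ uniform on $\{1,\dots,m\}$ and the other coefficients uniform on $\mathbb F_q$. These polynomials define $\mu$. We draw $U\in\mathbb F_q$ and $Y\in\{-1,1\}$ independently and uniformly, and set
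$$X=(U,(X^t)_{t=N}^{2N}),\qquad X^t=H_t(U)+Y.$$
Let $\kappa=8(m^2/N)\ln q\ge8\ln q$ and $B=4\kappa/\epsilon$. For $j=1,\dots,m$ put $x_j=j/m$ and
$$\beta_j=4B(1+x_j),\qquad\eta_j=\frac{\epsilon}{32}(1-x_j),\qquad\kappa_j=\kappa\Big(1+\frac{x_j}2+\frac{x_j^2}4\Big)\in[\kappa,2\kappa].$$
These numbers satisfy
$$(\kappa_i+\beta_j\eta_i)-(\kappa_j+\beta_j\eta_j)=\frac\kappa4(x_i-x_j)^2,\qquad\kappa_j+\beta_j\eta_j\le2\kappa.\tag{7}$$

The class contains $f_0\equiv0$, with unnormalised reference weight $1$. It also contains a classifier for each $(t,j,T,H)$, where $T\subset\mathbb F_q$ has $t$ elements and $H$ has degree $t$ and leading coefficient $j$. This classifier has weight $e^{-BN-t\kappa_j}$ and predicts
$$f(X)=(1-2\eta_j-2\epsilon\,\mathbb 1\{U\notin T\})\,s,$$
where $s=X^t-H(U)$ if this equals $\pm1$, and $s=0$ otherwise.

If $H(U)=H_t(U)$, its loss is $\eta_j+\epsilon\mathbb 1\{U\notin T\}$. Otherwise $s\ne Y$, and its loss is at least $1/2$. Distinct polynomials of degree $t$ agree on at most $t$ points, so
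$$L(f)\le2\epsilon\ \text{ if }H=H_t,\qquad L(f)\ge1/2-N/q\ \text{ if }H\ne H_t.\tag{8}$$

**Step 2: the posterior at an arbitrary temperature.** Fix $n\in\{N,\dots,2N\}$. Let $\mathcal E$ be the event that $U_1,\dots,U_n$ are distinct, so that $\mathbb P(\mathcal E^c)\le2N^2/q$. On $\mathcal E$, let $f_j^*$ be the classifier with $t=n$ and $T=\{U_1,\dots,U_n\}$ whose polynomial has leading coefficient $j$ and agrees with $H_n$ on $T$. It is determined by $j$ and the sample. We claim that, on $\mathcal E$,
$$Q_\gamma(\{f_0,f_1^*,\dots,f_m^*\})\ge1-1/q\qquad\text{for every }\gamma\ge0.\tag{9}$$

Let $\beta=\gamma/n$. If $\beta\le B$, the unnormalised posterior weight of $f_0$ is $e^{-\beta n/2}\ge e^{-BN}$. The other classifiers have total weight at most $e^{-BN}m\sum_{t\ge N}q^{2t}e^{-t\kappa}\le e^{-BN}/q$, which proves the claim in this case.

Suppose that $\beta\ge B$. Say that $(t,j,T,H)$ *matches* sample $i$ if $U_i\in T$ and $H(U_i)=H_t(U_i)$. A matched sample has loss $\eta_j$, and an unmatched one has loss at least $\eta_j+\epsilon$. Let $d$ be the number of unmatched samples and let $d'=t-(n-d)\ge0$.

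Given $(j,d,d')$, there are at most $n^d$ choices of the matched samples, $q^{d'}$ choices of the rest of $T$, and $q^{d'}$ choices of $H$. The case $d=d'=0$ gives exactly $f_j^*$. Since $\beta\epsilon\ge4\kappa$, the posterior weight of each such classifier, relative to $f_j^*$, is at most
$$e^{-(d'-d)\kappa_j-\beta\epsilon d}\le e^{-\kappa(d+d')}\le q^{-8(d+d')}.$$
The total relative weight for $(d,d')\ne(0,0)$ is thus at most $\sum_{(d,d')\ne(0,0)}q^{-6(d+d')}\le1/q$. This proves Eq. (9).

**Step 3: the right temperature.** Take $j=j_n$ and $\gamma=n\beta_j\le16BN\le3072\,\epsilon^{-1}m^2\ln N$. On $\mathcal E$ the polynomial of $f_j^*$ is $H_n$. By Eq. (7), every other $f_i^*$ has weight at most $e^{-N\kappa/4m^2}=q^{-2}$ relative to $f_j^*$. The relative weight of $f_0$ is at most $e^{-2Bn+BN+2\kappa n}\le1/q$.

Together with Eq. (9), this gives $Q_\gamma(f_j^*)\ge1-3/q$. Hence $R_n(\gamma)\le2\epsilon+(3+2N^2)/q\le3\epsilon$, for every realisation of $\mu$.

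**Step 4: the tuned temperature.** Define the advantage $a_n(\mu)=\max\{0,\ 1/2-\mathbb E\,L(G_{Q_{\widehat\gamma_n}})\}$. For $j\ne j_n$ the polynomial of $f_j^*$ differs from $H_n$. Eqs. (8) and (9) therefore give
$$a_n(\mu)\le\tfrac12\,\mathbb E\big[Q_{\widehat\gamma_n}(f^*_{j_n})\mathbb 1_{\mathcal E}\big]+3N^2/q.$$
We now average over the polynomials. Whatever $j_n$ is, the values of $H_n$ at $n$ or fewer distinct points are independent and uniform. Thus $j_n$ is independent of $\mathcal D_n$, and the average of the last expectation is at most $1/m$. Since $N^2/q\le1/(Nm)$, for $N\ge8$ some $\mu$ satisfies
$$\sum_{n=N}^{2N}a_n(\mu)\le\frac{N+1}m\Big(\frac12+\frac3N\Big)<\frac Nm.$$
For this $\mu$, fewer than $N/(\epsilon m)$ sample sizes have $a_n(\mu)\ge\epsilon$. □

## 6 Discussion

Theorem 1 shows that a bound remains valid when $\gamma$ is selected on the training set. Corollary 1 shows that such a selection cannot improve the worst-case distance from the best risk. For $\Gamma=n$ this distance tends to $\tanh(1/4)\approx0.245$, and for $\Gamma/n\to\infty$ it tends to $1$. The lower bound applies to every method, whether or not it is based on a bound. A better guarantee therefore requires assumptions on the problem or on $\mu$, or a weaker benchmark.

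Theorem 5 points to one such benchmark. Consider a learner that computes the posteriors for a grid of $m$ temperatures on $n-k$ samples and selects one of them on the remaining $k$, without retraining. By Hoeffding's maximal inequality its expected risk is at most $\min_\gamma R_{n-k}(\gamma)+\sqrt{\ln m/2k}$. For a fixed grid and $k<N$, the sum over $n=N,\dots,2N$ telescopes, so its average regret against the grid is at most $k/N+\sqrt{\ln m/2k}$. Retraining on all $n$ samples turns this learner into a tuning rule, whose average regret can be close to $1/2$ by Theorem 5.

These are worst-case results, and they do not say that tuning is useless on a given data set. The hard problems must also grow with the sample size, because for a fixed problem and a fixed $\mu$ the risk at $\gamma=\sqrt n$ converges to the essential infimum of $L$ under $\pi$. Two questions remain open. We have not determined the exact constant in $\mathcal P_n(\Gamma)$ for $\Gamma=O(\sqrt n)$. Moreover, Theorem 2 shows that the separation of Theorem 5 is impossible for $\Gamma=o(n)$, but we do not know whether it can occur with $\Gamma=O(n)$ in place of $O(n\ln n)$.

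## References

[1] D. A. McAllester. Some PAC-Bayesian theorems. In *COLT*, 1998.

[2] O. Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning.* Institute of Mathematical Statistics, 2007.

[3] G. Lever, F. Laviolette, and J. Shawe-Taylor. Tighter PAC-Bayes bounds through distribution-dependent priors. *Theoretical Computer Science*, 473:4–28, 2013.

[4] L. Oneto, S. Ridella, and D. Anguita. Tuning the distribution dependent prior in the PAC-Bayes framework based on empirical data. In *ESANN*, 2016.

[5] N. Thiemann, C. Igel, O. Wintenberger, and Y. Seldin. A strongly quasiconvex PAC-Bayesian bound. In *ALT*, 2017.

[6] P. Grünwald. The safe Bayesian: learning the learning rate via the mixability gap. In *ALT*, 2012.

[7] S. Arlot and A. Celisse. A survey of cross-validation procedures for model selection. *Statistics Surveys*, 4:40–79, 2010.

[8] A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. In *NIPS*, 2017.

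[9] O. Rivasplata, I. Kuzborskij, C. Szepesvári, and J. Shawe-Taylor. PAC-Bayes analysis beyond the usual bounds. In *NeurIPS*, 2020.

[10] G. Aminian, Y. Bu, L. Toni, M. Rodrigues, and G. Wornell. An exact characterization of the generalization error for the Gibbs algorithm. In *NeurIPS*, 2021.

[11] A. Maurer, E. Mirzaei, and M. Pontil. Generalization of Gibbs and Langevin Monte Carlo algorithms in the interpolation regime. In *ICML*, 2026.

[12] P. Grünwald and J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning*, 66:119–149, 2007.

[13] X. Zhu, M. I. Ohannessian, and N. Srebro. Overfitting and generalizing with (PAC) Bayesian prediction in noisy binary classification. arXiv:2603.22644, 2026.

[14] M. Kearns, Y. Mansour, A. Y. Ng, and D. Ron. An experimental and theoretical comparison of model selection methods. *Machine Learning*, 27:7–50, 1997.

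[15] M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger. Which algorithms have tight generalization bounds? arXiv:2410.01969, 2024.

[16] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Physical Review B*, 24:2613–2626, 1981.

[17] Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 6:47–69, 1997.

[18] A. Shamir. How to share a secret. *Communications of the ACM*, 22(11):612–613, 1979.
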